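# Lossless Population Transfer for Simulation-Augmented Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-augmented generation (SAGE) answers a contentious query with the help of $k$ simulated individuals, who should speak for a population of $n_H$ humans. Kraiczy et al. (2026) show that a random sample of $O(\varepsilon^{-2}\log(kn_H/\delta))$ humans yields proportional representation (reward PJR+) for the whole population, at the cost of slack $\varepsilon$ in group size and a factor of $4$ in distance. We show that, up to logarithmic factors, the optimal sample size is $\min\{k^3,k/\varepsilon,1/\varepsilon^2\}$, including at $\varepsilon=0$. For arbitrary rewards over a given menu of responses, a sample of this size gives reward PJR+ with no loss in reward. When only the sampled humans' own responses can be selected, adding $O(k)$ samples gives the optimal factor of $2$, independently of the population size and the embedding dimension. Our routers overpay for each selected response and treat the excess as a new voter.

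## 1 Introduction

A SAGE system maintains simulations of a sample of humans and routes each prompt to $k$ of them. Kraiczy et al. (2026) ask that the resulting slate satisfy *reward PJR+*. Under this axiom, a group that forms an $\ell/k$ fraction of the population and values some omitted response is owed $\ell$ selected responses of comparable value.

Their Population Transfer theorem (their Theorem 3) connects the sample to the population. Suppose rewards are cosines of angles between embeddings, and sample $\lceil\frac1{2\varepsilon^2}\log\frac{2kn_H}{\delta}\rceil$ humans. With probability $1-\delta$, every group of mass $\ell/k+\varepsilon$ that lies within angle $\beta$ of a response receives $\ell$ responses within angle $4\beta$.

The loss can be severe: the guarantee is vacuous for a group whose common response gives it reward $1/\sqrt2$. We determine which losses are necessary and how many samples are needed to avoid the rest. The answer is governed by

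$$\Lambda:=\frac{1}{(\varepsilon+1/k)(\varepsilon+1/k^2)}=\Theta\big(\min\{k^3,\;k/\varepsilon,\;1/\varepsilon^2\}\big).$$

| Result | Slate chosen from | Angle | Sample size |
|---|---|---|---|
| Kraiczy et al. | sampled responses | $4\beta$ | $O(\varepsilon^{-2}\log(kn_H/\delta))$ |
| Theorem 1 | any menu of $m$ responses | $\beta$ | $\widetilde O(\Lambda\log m)$, or $\widetilde O(\Lambda d)$ in dimension $d$ |
| Theorem 2 | sampled responses | $2\beta$ | $\widetilde O(k+\Lambda)$ |
| Theorem 3 (lower bound) | either | any constant multiple of $\beta$ | $\Omega(\Lambda/\log k)$ |

### 1.1 Overview of Approach

**Why sampling errors accumulate.** Expanding approvals rules let voters buy seats at a fixed price. With a sample, each purchase is slightly mispriced. A large group can be assembled from the voters who truly overpaid, so errors from up to $k$ purchases add up.

**Delegating the surplus.** We overcharge on purpose and give the surplus to the purchased seat. The seat then votes on later purchases, following a majority of its payers. When several seats pay for a new one, their errors merge into a single quantity, which can be measured as one statistic. The majorities need only be estimated roughly.

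### 1.2 Our Contributions

1. **Lossless transfer.** We obtain reward PJR+ at the original reward level for arbitrary reward functions (Theorem 1). Exact reward PJR+ takes $\widetilde O(k^3\log m)$ samples. Slack $\varepsilon$ takes $\widetilde O(\varepsilon^{-2}\log m)$ samples, with only polylogarithmic dependence on $k$.
2. **An optimal guarantee from sampled responses.** In the setting of Kraiczy et al., we halve the angle, remove $n_H$ from the sample size, and allow $\varepsilon=0$ (Theorem 2).
3. **Matching lower bounds.** All three regimes of $\Lambda$ are tight up to logarithms (Theorem 3), and the factor $2$ is tight (Proposition 4). Enforcing the axiom exactly on the sample can require $k$ times more data (Proposition 1).

### 1.3 Related Work

**Social choice.** PJR+ is due to Brill and Peters (2023), and the expanding approvals rule to Aziz and Lee (2020). For metric versions of the axiom, see Kellerhals and Peters (2024) and He et al. (2026). Passing on a surplus is familiar from the single transferable vote. Here the surplus moves as one bloc.

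**Representation from samples.** Besides the theorem above, Kraiczy et al. obtain factor $3$ from $\widetilde O(d/\varepsilon^2)$ samples, against sampled comparison responses only. Chen et al. (2019) transfer proportional fairness, a one-seat guarantee, with $\widetilde O(k/\varepsilon^2)$ samples.

The closest work is by Kehne (2026), who studies approval ballots, that is, a single reward threshold. He obtains the stronger axiom EJR+ from $\widetilde O(k^4\log(m/\delta))$ samples and proves an $\Omega(k^3)$ lower bound for justified representation. We follow him in using the gap between the quotas $1/k$ and $1/(k+1)$ to absorb error, and our lower bound uses partition instances as his does. We treat all reward thresholds at once and every slack $\varepsilon$.

**Adaptive data analysis.** Our first router uses noisy threshold tests and charges an individual only for the successful tests she takes part in. This idea comes from differential privacy (Gupta et al., 2010; Kaplan et al., 2021; Cohen and Lyu, 2023). That such stability implies generalization is due to Dwork et al. (2015); see Feldman and Steinke (2017) for multiplicative bounds. We prove the versions we need. We also borrow union by rank (Tarjan, 1975), and Lemma 6 adapts the common-neighborhood argument from clique testing (Goldreich et al., 1998).

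## 2 Population Transfer under Reward Access

### 2.1 Representation from a Menu of Responses

We fix a prompt and omit it from the notation. Let $\mu$ be the uniform distribution on a population $\mathcal H$ of size $n_H\ge k$. A *menu* $C$ is an indexed collection of $m\ge k$ responses, and each human has an arbitrary reward function $r_i:C\to\mathbb R$. A *router* knows $C$ and $n_H$. It sees the rewards of a uniformly random $n$-subset of $\mathcal H$, or of everyone if $n>n_H$.

Let $A(c,\tau):=\{i:r_i(c)\ge\tau\}$, and let $D\ge1$ be a known bound on the VC dimension of these sets. Each response contributes a chain of sets, so $D=O(\log 2m)$ always works. If rewards are inner products in $\mathbb R^d$, then $D=d+1$ works for every menu.

For $\varepsilon\in[0,1]$ and $\delta\in(0,1/2)$, put

$$\sigma:=\varepsilon+k^{-2},\qquad \xi:=\sigma/24,\qquad h:=\lfloor\log_2(k+1)\rfloor+1,\qquad L:=\log(4kD/\delta).$$

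The notation $\widetilde O$ hides powers of $L$.

**Definition 1.** A slate $Y\subseteq C$ *represents* $(\ell,\tau,S)$ if at least $\ell$ responses $o\in Y$ have $\max_{i\in S}r_i(o)\ge\tau$. It satisfies *$s$-rPJR+* if it represents $(\ell,\tau,S)$ whenever $\ell\in[k]$, $c\in C\setminus Y$, $S\subseteq A(c,\tau)$ and $\mu(S)\ge\ell/k+s$.

Exact reward PJR+ is the case $s=0$. Adding responses to a slate preserves the property, so it suffices to select at most $k$.

The obvious approach is to enforce the axiom on the sample. This wastes data.

**Proposition 1.** *There is a constant $c_0>0$ such that, for $1/k\le\varepsilon\le c_0$ and $k\le n\le c_0k/\varepsilon^2$, some instance with $m\le3k$ has the following property. With probability at least $c_0$, every size-$k$ slate satisfying reward PJR+ on the sample violates $\varepsilon$-rPJR+ on the population.*

**Theorem 1 (Lossless Population Transfer).** *There is a router that samples $n=O(D\Lambda L^6)$ humans and, with probability at least $1-\delta$, returns a size-$k$ slate satisfying $(\varepsilon-\xi)$-rPJR+, and hence $\varepsilon$-rPJR+. It uses $\mathrm{poly}(n,m)$ arithmetic operations.*

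### 2.2 Delegating the Surplus

Let $\Omega$ be a finite set of voters with weights $w\ge0$. Fix a price $q>0$ and a collection of *offers*, each associated with a subset of $\Omega$.

A *ledger* is a sequence of *seats*, where seat $v$ is bought for an offer with set $A_v$. Voters and seats are both *agents*, and each agent *backs* some of the offers. A voter backs exactly those whose sets contain her.

Seat $v$ is paid for by voters and earlier seats that back its offer. Agent $u$ contributes a fraction $a_{uv}\ge0$ of its weight, where $\sum_va_{uv}\le1$. The seat keeps the surplus as its own weight:

$$w(v):=\sum_ua_{uv}w(u)-q.$$

The *unspent weight* of $u$ is $(1-\sum_va_{uv})w(u)$. We say that $v$ *meets* $S$ if $A_v\cap S\neq\emptyset$.

**Definition 2.** A ledger is *sound* if every seat $v$ satisfies two conditions:

1. $w(v)\ge0$.
2. For every offer, the payers who disagree with $v$ about backing it contribute at most $q$ to $v$ in total.

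**Lemma 1 (Delegation).** *A sound ledger has at most $w(\Omega)/q$ seats. Moreover, for every offer and every subset $S$ of its set,*

$$w(S)\le q\cdot\#\{\text{seats meeting }S\}+(\text{unspent weight of the agents backing the offer}).$$

The last term does not depend on $S$, so one statistic controls all subgroups at once.

### 2.3 Routing with Ledgers

**Shortlisting.** Our offers are pairs $(c,\tau)$ with set $A(c,\tau)$, and buying a seat selects $c$. A slate *serves* a list of offers if it meets the requirement of $(\varepsilon-2\xi)$-rPJR+ for every listed pair $(c,\tau)$.

**Lemma 2 (Shortlist).** *From $O(DL/\sigma)$ independent draws, one can build a list of at most $M$ offers, where $\log M=O(DL)$, with the following property. With probability at least $1-\delta$, every slate of size at most $k$ that serves the list satisfies $(\varepsilon-\xi)$-rPJR+.*

We sort the list by nonincreasing $\tau$. To break ties among humans, we take $\Omega:=\mathcal H\times[K]$ and give every draw an independent uniform *label* in $[K]$. Subsets of $\mathcal H$ lift to $\Omega$, whose uniform distribution we also call $\mu$.

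A *slice* is a set $A\times\{1,\dots,b\}$, where $A$ is the set of a listed offer and $0\le b\le K$. A voter is *free* in a ledger until she pays. Voters always pay their whole weight, and those paying for a seat form its *block*.

Both procedures use a *panel*, which is a separate sample with empirical distribution $\nu$. A seat with block $F$ *follows the panel* if it backs an offer with set $A$ exactly when $\nu(F\cap A)\ge\nu(F\setminus A)$.

In the first procedure, seats also pay their whole weight. The seats paying for $v$ are its *children*, and a seat that has not paid is a *root*. A childless seat has *rank* $0$. Any other seat has rank one more than the largest rank of its children.

> **I. Routing with Small Slack** ($\varepsilon\le1/k$)
>
> **Input:** the list, a panel, and the counts $w:\Omega\to\mathbb Z_{\ge0}$ of another sample. Appendix A.3 fixes $K,q,\zeta,\Delta$.
>
> **Output:** the selected responses.
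>
> Scan the list, stopping if $k+1$ seats are bought. For each offer whose response is unselected, with set $A$:
>
> 1. **Line up payers.** Order the roots backing the offer by decreasing rank. Delete the first root for as long as no other root in the line shares its rank. Append $K$ items, the $b$-th being the free voters in $A\times\{b\}$.
> 2. **Test prefixes.** Propose the nonempty prefixes in order of length, skipping a prefix that consists of one root. Accept a proposal of weight $W$ with probability $f(W):=(1+e^{-\zeta(W-q-2\Delta)})^{-1}$. At the first acceptance, the prefix buys a seat and testing for this offer ends.
> 3. **Delegate.** If a new seat has more than $8h$ children, it backs the offers that a strict majority of them back. Otherwise it follows the panel.

**Proposition 2.** *For $\varepsilon\le1/k$, Procedure I uses $O(DkL^4/\sigma)$ draws. With probability $1-O(\delta)$, it selects at most $k$ responses and serves the list.*

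With larger slack, we can afford one pass per level of delegation and a fresh sample between passes. Here the voters' weights are the unknown true masses, $w=\mu$.

> **II. Routing with Large Slack** ($\varepsilon\ge4h/k$)
>
> **Input:** the list, a panel, and fresh samples. Set $K=100k$, $J=\lfloor\varepsilon k/(4h)\rfloor$ and $\theta=J/k$.
>
> **Output:** the selected responses.
>
> Maintain $J$ ledgers, each with price $\theta$. In each of $h$ passes, the ledgers take turns scanning the whole list. They skip responses already selected in any ledger. Stop if $k+1$ seats are bought overall.
>
> 1. **Pass 1.** If the free voters in the offer's set have panel mass at least $1.25\theta$, buy a seat. Its block consists of the free voters in the offer's shortest slice that reaches this mass. The seat follows the panel.
> 2. **Pass $j>1$.** First estimate the weights of all pass-$(j-1)$ seats from one fresh sample. At each offer, consider the ledger's pass-$(j-1)$ seats that back it and were bought for earlier offers. If their estimated unspent weight is at least $1.25\theta$, buy a seat using fractions of total estimated weight exactly $1.25\theta$. The new seat backs an offer when at least half of this estimated payment comes from backers of that offer.

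**Proposition 3.** *For $\varepsilon\ge4h/k$, Procedure II uses $O(DL^4/\varepsilon^2)$ draws. With probability $1-O(\delta)$, it selects at most $k$ responses and serves the list.*

## 3 Representation from Sampled Responses

We now turn to the setting of Kraiczy et al. Each human $i$ has a unit vector $v_i$ and an ideal response $o_i^*$, with $r_i(o_j^*)=\cos\angle(v_i,v_j)$. The slate must consist of the ideal responses of $k$ distinct sampled humans.

Such a slate satisfies *$(\varepsilon,\gamma_\beta)$-approximate reward PJR+* if it represents $(\ell,\cos\gamma_\beta,S)$ whenever $\ell\in[k]$, $\beta\in[0,\pi]$, $\mu(S)\ge\ell/k+\varepsilon$, and $S\subseteq A(o_j^*,\cos\beta)$ for some unselected $j\in\mathcal H$. The human $j$ need not be sampled.

**Theorem 2 (Transfer from Sampled Responses).** *For every $\varepsilon\in[0,1]$, there is a router that samples $n=O(k+\Lambda\log^7(4k/\delta))$ humans and, with probability at least $1-\delta$, returns a slate satisfying $(\varepsilon,\min\{\pi,2\beta\})$-approximate reward PJR+.*

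The router reads only embeddings, so just $k$ simulations need to be queried. If each generated response is within angle $\alpha$ of the ideal one, the triangle inequality gives angle $2\beta+\alpha$.

Neither the sample size nor the angle can be substantially improved. The term $k$ is forced by the size of the slate, and the next two results cover the rest.

**Theorem 3 (Sample Lower Bound).** *There are constants $c_1,\varepsilon_0,k_0>0$ such that, for $k\ge k_0$ and $0\le\varepsilon\le\varepsilon_0$, a router that succeeds on every instance with probability at least $9/10$ needs $n\ge c_1\Lambda/\log k$. This holds for $\varepsilon$-rPJR+ with menus of size at most $k(k+1)$. It also holds for $(\varepsilon,\gamma_\beta)$-approximate reward PJR+ whenever $\gamma_0<\pi/2$.*

**Proposition 4.** *Let $k\ge3$, $\varepsilon\le1/(6k)$, $0<\beta\le\pi/4$ and $\gamma_\beta<2\beta$. For every $n$, there is a population on which, with probability at least $0.99$, no slate of sampled responses satisfies $(\varepsilon,\gamma_\beta)$-approximate reward PJR+.*

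## 4 Discussion

The distance loss in population transfer comes from restricting the slate to sampled responses. With a fixed menu it disappears, at essentially the same sample size.

**Limitations.** Our guarantees concern specific routers, whereas the theorem of Kraiczy et al. covers every slate that is proportional on the sample. Proposition 1 shows that this restriction is necessary for Theorem 1. Our constants and logarithmic factors are large, and we do not claim smaller samples at practical parameter values. The results concern one prompt at a time.

**Future work.** We have not determined the optimal dependence on $D$, or whether the factor $2$ can be improved on the sphere when $\varepsilon\gg1/k$.

## A Proofs Omitted from Section 2

A uniform $n$-subset can simulate $n$ independent draws. Order it randomly. Once $j$ distinct humans have been used, repeat a uniformly random one with probability $j/n_H$, and otherwise take the next unused one.

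Conversely, for fixed $n$ and $n_H\to\infty$, the two sampling models can be coupled to agree with probability tending to $1$. We therefore work with independent draws, in the lower bounds as well.

### A.1 The Delegation Lemma

**Proof of Lemma 1.** Each purchase lowers the total unspent weight by exactly $q$. All weights are nonnegative, which gives the bound on the number of seats.

Call an agent *loyal* if it backs the given offer and backs no offer whose set is disjoint from $S$. Every voter in $S$ is loyal. Let $I_v$ be the amount that loyal agents pay for seat $v$, so that $I_v\le q+w(v)$.

If $I_v>0$, some loyal agent backs the offer of $v$, so $v$ meets $S$. If $I_v>q$, soundness forces $v$ to agree with the loyal agents on every offer on which they are unanimous, so $v$ is loyal. Hence

$$I_v\le q\,\mathbf 1[v\text{ meets }S]+w(v)\,\mathbf 1[v\text{ is loyal}].$$

Sum over $v$. The left side becomes the weight of the loyal voters, plus the weight of the loyal seats, minus the unspent weight of the loyal agents. The weight of the loyal seats cancels from both sides. Since all loyal agents back the given offer, the claim follows. ∎

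### A.2 The Shortlist and the Panel

**Proof of Lemma 2.** We use the $\varepsilon$-net theorem (Blumer et al., 1989). For a family of VC dimension $D'$, a sample of $O((D'\log(1/\xi)+\log(1/\delta))/\xi)$ draws hits every member of mass above $\xi$ with probability at least $1-\delta$. Apply it to the sets $A(c,\tau)$ and their pairwise differences, for which $D'=O(D)$. This takes $n_0=O(DL/\sigma)$ draws.

Consider a nonempty trace $P$ of some $A(c,\tau)$ on these draws. For each response $c$ that realizes $P$, the largest threshold doing so is $\tau(c,P):=\min_{i\in P}r_i(c)$. List the $k+1$ pairs $(c,\tau(c,P))$ with the largest thresholds, or all of them if there are fewer. By the Sauer–Shelah lemma, the list has at most $M:=(k+1)(n_0+1)^D$ offers.

Let $Y$ serve the list, with $|Y|\le k$. Let $c\notin Y$ and $S\subseteq A(c,\tau)$, with $\mu(S)\ge\ell/k+\varepsilon-\xi$. This mass exceeds $\xi$, so the trace $P$ of $A(c,\tau)$ is nonempty.

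Some listed $(c',\tau')$ has trace $P$, $c'\notin Y$ and $\tau'\ge\tau$. Indeed, either $c$ itself was kept for $P$, or $k+1$ responses with at least as large a threshold were kept. The set $A(c,\tau)\setminus A(c',\tau')$ contains no draw, so it has mass at most $\xi$. Thus $Y$ represents $(\ell,\tau',S\cap A(c',\tau'))$, and therefore $(\ell,\tau,S)$. ∎

From now on the list is fixed. Let $\mathcal G_s$ consist of the sets $(E\cap E')\setminus(E_1\cup\dots\cup E_s)$, where all the $E$'s are slices. Then $|\mathcal G_s|\le(MK+1)^{s+2}$.

In both procedures, a block is a slice minus the slices used earlier in the same ledger. So if $F$ is one of the first $s$ blocks and $A$ is a listed set, then $F$, $F\cap A$ and $F\setminus A$ lie in $\mathcal G_s$.

Call a measure $\nu$ *$(\theta,s)$-accurate* if $|\nu(G)-\mu(G)|\le(\mu(G)+\theta)/100$ for all $G\in\mathcal G_s$.

**Lemma 3.** *Let $N\ge C_0\theta^{-1}(s\log(MK+1)+\log(1/\delta))$, where $C_0$ is a large constant. The empirical distribution of $N$ draws is $(\theta,s)$-accurate with probability at least $1-\delta$. The same holds for $w/N$ when the $w(x)$ are independent Poisson variables with means $N\mu(x)$.*

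**Proof.** In both cases, Bernstein's inequality bounds the failure probability for one set $G$ by $2e^{-c_2N(\mu(G)+\theta)}$, for an absolute constant $c_2>0$. Take a union bound. ∎

### A.3 Proof of Proposition 2

For a sufficiently large constant $C_1$, set

$$N=K=\lceil C_1DkL^4/\sigma\rceil,\qquad q=\frac{N}{k+1/2},\qquad\kappa=\frac1{12k},\qquad\lambda=\log\frac{N^2}{\delta},$$

$$\zeta=\frac{\kappa}{4(h+\lambda)},\qquad\Delta=\frac1\zeta\log\frac{M(N+k)}{\delta},\qquad R=4h\Delta.$$

We have $h=O(L)$, $\lambda=O(L+\log C_1)$ and $\log M=O(DL)$. So for large $C_1$,

$$N\ge48hR/\sigma\qquad\text{and}\qquad q\ge16hR.\tag{1}$$

The second inequality follows from the first because $\sigma\le2/k$.

The panel has $N$ draws. The other sample has a Poisson number of draws with mean $N$, so the counts $w(x)$ are independent Poisson variables with means $N\mu(x)$. Event (G2) below ensures that at most $2N$ such draws are needed.

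**Structure of a run.** The *transcript* $T$ is the sequence of acceptances and rejections. Given the panel, it determines all blocks, children, ranks and backing decisions.

The *territory* $Q_v$ of a seat is the union of the blocks in its subtree. If that subtree has $s_v$ seats, then $w(v)=w(Q_v)-qs_v$. Distinct roots have disjoint territories, and these contain no free voters. Hence proposal $t$ has weight

$$W_t=w(U_t)-q\,s_t,$$

where the set $U_t\subseteq\Omega$ and the integer $s_t$ depend only on the panel and the earlier decisions. If the proposal is accepted, $U_t$ is the new territory.

By Steps 1 and 2, a seat with children has two children of the highest rank. A seat of rank $j$ therefore has at least $2^j$ seats in its subtree, so all ranks lie in $\{0,\dots,h-1\}$. The territories containing a given voter form a chain of increasing rank. Thus **each voter lies in $U_t$ for at most $h$ accepted proposals.**

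In the next two lemmas the panel is fixed, and $\mathbb E_w$ denotes expectation over transcripts given the counts $w$.

**Lemma 4 (Stability).** *For all $w$, all $x\in\Omega$, and every function $g$ from transcripts to $[0,1]$,*

$$\mathbb E_{w+\mathbf 1_x}[g]\ge e^{-\kappa}\big(\mathbb E_w[g]-e^{-\lambda}\big).$$

**Proof.** We have $f(W+1)\ge f(W)$ and

$$\frac{1-f(W+1)}{1-f(W)}=\frac1{1+(e^\zeta-1)f(W)}\ge e^{-2\zeta f(W)}.$$

Let $Z(T):=\sum_{t:\,x\in U_t}f(W_t)$, computed with the counts $w$. Multiplying along the transcript gives $\Pr_{w+\mathbf 1_x}(T)\ge e^{-2\zeta Z(T)}\Pr_w(T)$.

A Bernoulli variable $X$ with mean $z$ satisfies $\mathbb E\,e^{z/2-X}=e^{z/2}(1-(1-1/e)z)\le1$. Apply this successively to the decisions on proposals with $x\in U_t$. At most $h$ of them are acceptances, so $\mathbb E_w\,e^{Z/2-h}\le1$.

By Markov's inequality, $\Pr_w[Z>2(h+\lambda)]\le e^{-\lambda}$. On all other transcripts, $2\zeta Z\le\kappa$. ∎

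**Lemma 5 (Generalization).** *Assign to each transcript $T$ a set $S_T\subseteq\Omega$ with $z_T:=N\mu(S_T)\ge1$. With probability at least $1-2\delta$ over $w$ and $T$,*

$$w(S_T)>e^{-2\kappa}z_T-\Delta.$$

**Proof.** For integers $j\ge0$, let $P_j:=\Pr[w(S_T)\le e^{-2\kappa}z_T-j]$ and

$$g_{x,w}(T):=z_T^{-1}\,\mathbf 1[x\in S_T]\;\mathbf 1[w(S_T)\le e^{-2\kappa}z_T-j].$$

Poisson counts satisfy $\mathbb E[w(x)\Phi(w)]=N\mu(x)\,\mathbb E[\Phi(w+\mathbf 1_x)]$ for every bounded $\Phi$. Using this identity and then Lemma 4,

$$\begin{aligned}
e^{-2\kappa}P_j&\ge\sum_x\mathbb E\big[w(x)\,\mathbb E_w[g_{x,w}]\big]
=\sum_xN\mu(x)\,\mathbb E\big[\mathbb E_{w+\mathbf 1_x}[g_{x,w+\mathbf 1_x}]\big]\\
&\ge e^{-\kappa}\sum_xN\mu(x)\Big(\mathbb E\big[\mathbb E_w[g_{x,w+\mathbf 1_x}]\big]-e^{-\lambda}\Big)
=e^{-\kappa}\big(P_{j+1}-Ne^{-\lambda}\big).
\end{aligned}$$

The last step holds because $(w+\mathbf 1_x)(S_T)=w(S_T)+1$ for $x\in S_T$.

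By induction, $P_j\le e^{-\kappa j}+jNe^{-\lambda}$. Take $j=\lceil\kappa^{-1}\log(1/\delta)\rceil$. Then $j\le\Delta\le N$, and $P_j\le2\delta$. ∎

**Good events.** Put $\theta:=q/N$. The following hold together with probability $1-O(\delta)$.

- **(G1)** Both $\nu$ and $w/N$ are $(\theta,k+1)$-accurate. This follows from Lemma 3, since $N\ge C_1Dk^2L^4/2$.
- **(G2)** We have $w(\Omega)<(k+1)q$, and $w(\mathcal H\times\{b\})\le\Delta$ for every label $b$. The first claim is a Chernoff bound, since $(k+1)q=N(1+\frac1{2k+1})$. For the second, each of the $N$ label counts is Poisson with mean $1$, and exceeds $\Delta$ with probability at most $e^{2-\Delta}$.
- **(G3)** Accepted proposals have weight at least $q+\Delta$, and rejected ones have weight at most $q+3\Delta$. There are at most $M(N+k)$ proposals, and each violates this with conditional probability at most $e^{-\zeta\Delta}$.

Assume these events from now on.

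**Surpluses lie in $[\Delta,R]$.** The lower bound is (G3). We show by induction on the order of purchase that a seat of rank $j$ has weight at most $(4+3j)\Delta\le R$.

Remove the last item from the accepted prefix. What remains is empty, a single root, or a rejected proposal, so it has weight at most $q+3\Delta$. The last item is either a set of equally labeled voters, of weight at most $\Delta$, or a child, of weight at most $(1+3j)\Delta$. The claim follows.

**The ledger is sound.** Fix a seat $v$ and an offer with set $A$. It suffices to show that the payers agreeing with $v$ contribute at least $R$. The others then contribute at most $q+w(v)-R\le q$.

If $v$ has more than $8h$ children, at least $4h$ of them agree with it, and they contribute at least $4h\Delta=R$.

Otherwise the children contribute at most $8hR\le q/2$, so the block $F$ has $q/2\le w(F)\le1.1q$. By (G1), $\mu(F)\le2\theta$. Hence $\nu$ and $w/N$ differ by at most $0.06\theta$ on each of $F\cap A$ and $F\setminus A$. One of these parts has weight at least $q/4$. The part with the larger panel mass therefore has weight at least $q/4-0.12q\ge R$, and this is the part that agrees with $v$.

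Lemma 1 and (G2) now show that at most $k$ seats are bought, so the scan finishes.

**The list is served.** If the slate determined by $T$ does not serve the list, let $S_T$ be a violating group, chosen by a fixed rule and lifted to $\Omega$. Otherwise let $S_T=\Omega$. In either case $z_T\ge1$. Assume also that the conclusion of Lemma 5 holds.

Suppose that $S=S_T$ is a violation for $\ell$ and the listed offer $(c,\tau)$. Since $c$ is unselected, the full line of payers was rejected at this offer, and at most $h$ roots had been deleted from it. So the unspent weight backing the offer was at most $q+3\Delta+hR\le q+2hR$.

All earlier seats have thresholds at least $\tau$, so at most $\ell-1$ of them meet $S$. Lemma 1, applied to the ledger at that time, gives $w(S)\le q\ell+2hR$. Combining this with Lemma 5 and $\mu(S)\ge\ell/k+\varepsilon-2\xi$, we obtain

$$\frac{3hR}{N}>\Big(1-\frac1{6k}\Big)\mu(S)-\frac{\ell}{k+1/2}
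\ge\frac\ell k\Big(\frac1{2k+1}-\frac1{6k}\Big)+\frac{5\varepsilon}6-\frac\sigma{12}\ge\frac\sigma{12}.$$

This contradicts (1). ∎

### A.4 Proof of Proposition 3

Note that $\theta\ge1/k$ and $\varepsilon/(8h)\le\theta\le\varepsilon/(4h)$. Let $s=\lceil1/\theta\rceil$. By Lemma 3, a panel of $O(DL/\theta^2)$ draws is $(\theta,s)$-accurate with probability at least $1-\delta$.

**Estimating weights.** Every seat has $w(v)=\int y_v\,d\mu-t_v$ for a known function $y_v$ and a known number $t_v$. In pass 1, $y_v$ is the indicator of the block and $t_v=\theta$. In later passes, $y_v=\sum_ua_{uv}y_u$ and $t_v=\theta+\sum_ua_{uv}t_u$.

Within one pass of one ledger, the functions $y_v$ are nonnegative and sum to at most $1$. They are determined before the next fresh sample is drawn. We estimate $w(v)$ by replacing $\mu$ with that sample's empirical distribution and taking the positive part.

At most $k$ seats are ever estimated. By Hoeffding's inequality, $O(L/\theta^2)$ draws per pass make all estimation errors for seats of nonnegative weight at most $\theta/500$, with probability at least $1-\delta$. The total number of draws is $O(DL^4/\varepsilon^2)$. Assume these estimates and the panel are accurate.

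**The ledgers are sound.** We show, pass by pass, that each seat receives a true payment in $[1.2\theta,1.3\theta]$ and satisfies Definition 2.

Consider one of a ledger's first $s$ blocks, $F$. Since $\nu(F)\ge1.25\theta$, we have $\mu(F)\ge1.2\theta$. Without its last label, the block has panel mass below $1.25\theta$, and hence true mass below $1.28\theta$. A label has mass at most $\theta/100$, so $\mu(F)\le1.3\theta$.

Blocks are disjoint, so there are fewer than $s$ of them, and these bounds cover them all. For any offer, the panel measures both parts of $F$ to within $0.023\theta$. The part disagreeing with the seat thus has mass at most $0.65\theta+0.023\theta<\theta$.

In a later pass, every payer has weight at least $0.2\theta$ by induction, so its estimate is within $1\%$ of the truth. The true payment lies in $[1.25\theta/1.01,\,1.25\theta/0.99]\subseteq[1.2\theta,1.3\theta]$. Disagreeing payers contribute at most $0.625\theta/0.99<\theta$.

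By Lemma 1, each ledger has at most $1/\theta$ seats. There are therefore at most $J/\theta=k$ seats overall, and all passes finish.

**The list is served.** Each seat keeps less than a quarter of its payment. So the pass-$h$ seats of a ledger have total weight at most $4^{-h}\le\theta$.

Let $(c,\tau)$ be a listed offer with $c$ unselected. Restrict one ledger to the seats bought for earlier offers. All their payers are retained, so the restriction is a sound ledger.

No pass bought this offer. Hence the free voters backing it have mass at most $1.3\theta$. For each $j<h$, the same bound holds for the unspent weight of the pass-$j$ seats backing it. Including pass $h$, the unspent weight backing the offer is at most $1.3h\theta+\theta\le2h\theta\le\varepsilon/2$.

Let $S\subseteq A(c,\tau)$ have mass at least $\ell/k+\varepsilon-2\xi$, and note that $2\xi\le\varepsilon/2$. By Lemma 1, each ledger has at least $(\mu(S)-\varepsilon/2)/\theta\ge\ell/J$ seats that meet $S$ and have thresholds at least $\tau$. The ledgers select distinct responses, so together they supply at least $\ell$. ∎

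### A.5 Proof of Theorem 1

Build the list of Lemma 2 and distinguish three cases.

- If $\varepsilon\le1/k$, use Procedure I. Here $k/\sigma\le2\Lambda$.
- If $\varepsilon\ge4h/k$, use Procedure II. Here $\varepsilon^{-2}\le4\Lambda$.
- Otherwise, run the whole construction with $\varepsilon$ replaced by $1/k$. This only strengthens the guarantee, since $\varepsilon-\xi$ increases with $\varepsilon$. It uses $O(Dk^2L^4)$ draws, and $k^2=O(h^2\Lambda)$.

Pad the slate to size $k$ and rescale $\delta$ by a constant. The list actually built has at most $mn_0$ offers, so all steps take polynomially many operations. ∎

### A.6 Proof of Proposition 1

Let $j=\lceil4000\varepsilon k\rceil$, which is at most $k$ for small $c_0$. Split the population into $J=k+j$ equal clusters. Each cluster has one dedicated response, worth $1$ to its members and $0$ to everyone else. There are also $k$ generic responses, worth $1/2$ to everyone.

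A slate satisfying reward PJR+ on the sample must contain the dedicated response of every cluster that is drawn at least $n/k$ times.

Slud's inequality states that $\Pr[\mathrm{Bin}(n,z)\ge t]\ge\Pr[\mathcal N(0,1)\ge(t-nz)/\sqrt{nz(1-z)}]$ for $z\le1/4$ and integers $t\in[nz,n]$. For small $c_0$, we have $\lceil n/k\rceil-n/J\le\sqrt{n/J}+1$. Since $n/J\ge1/2$, this is less than three standard deviations. So each cluster is drawn at least $n/k$ times with probability above $10^{-3}$.

Consequently, with probability at least $1/2000$, every such slate contains some number $s\ge J/2000$ of dedicated responses. The clusters whose dedicated responses are unselected have total mass

$$1-\frac sJ=\frac{k-s}k+\frac{sj}{kJ}\ge\frac{k-s+1}{k}+\varepsilon.$$

Their members all value an unselected generic response at $1/2$. Only $k-s$ selected responses give any of them positive reward, so $\varepsilon$-rPJR+ fails. ∎

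## B Proofs Omitted from Section 3

### B.1 Proof of Theorem 2

Let $B(a,r):=\{i:\angle(v_a,v_i)\le r\}$ and $p_0:=\varepsilon+1/k$. We may assume $p_0\le1$, since otherwise no group has a claim. For a large constant $C_2$, draw a uniform subset $P\subseteq\mathcal H$ of size $n_1=2k+\lceil C_2\Lambda\log^2(4k/\delta)\rceil$. If $n_1>n_H$, take $P=\mathcal H$.

**Lemma 6.** *With probability at least $1-\delta$, the following holds for every $\ell\in[k]$, every $r$, and every group $S$ of angular diameter at most $r$ with $\mu(S)\ge\ell/k+\varepsilon$. At least $\ell$ members $a\in P$ satisfy $\mu(S\setminus B(a,r))\le\xi$.*

**Proof.** If $P=\mathcal H$, any $\ell$ members of $S$ will do. Otherwise, let $t=\lceil\xi^{-1}\log(2n_1)\rceil$. For the analysis only, draw $x_1,\dots,x_t$ independently from $\mu$, and put $V_r:=\bigcap_jB(x_j,r)$. Let $\mathcal E$ be the event that $\mu(V_r)\ge\ell/k+\varepsilon$ and $|P\cap V_r|<\ell$ for some $\ell\in[k]$ and some $r$.

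The sets $V_r$ are nested. So, given the $x_j$ and $\ell$, only the smallest $V_r$ of the required mass matters. Its expected number of members of $P$ is at least $\max\{2\ell,n_1p_0\}$. The Chernoff bound holds without replacement (Hoeffding, 1963) and gives $\Pr[\mathcal E]\le ke^{-n_1p_0/8}$.

Now fix a set $P$ for which the lemma fails, with witness $(\ell,r,S)$. With probability at least $k^{-t}$, all the $x_j$ lie in $S$, and then $S\subseteq V_r$.

Conditional on this, each $a\in P$ with $\mu(S\setminus B(a,r))>\xi$ lies in $V_r$ with probability at most $(1-\xi)^t\le1/(2n_1)$. With conditional probability at least $1/2$, no such $a$ lies in $V_r$, and then $\mathcal E$ occurs.

The lemma therefore fails with probability at most $2k^{t+1}e^{-n_1p_0/8}$. Since $1/(p_0\xi)=24\Lambda$ and $\log n_1=O(\log(4k/\delta)+\log C_2)$, this is at most $\delta$ for large $C_2$. ∎

Apply Theorem 1, with fresh draws, to the menu $(o_a^*)_{a\in P}$. Here $D=O(\log(4k/\delta))$, so the total sample size is as claimed. As in Appendix A, both $P$ and the fresh draws can be generated from one uniform subset, by taking $P$ to be its first $n_1$ members.

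Let $S\subseteq A(o_j^*,\cos\beta)$ have mass at least $\ell/k+\varepsilon$. Its diameter is at most $r:=\min\{\pi,2\beta\}$, so Lemma 6 supplies $\ell$ members $a\in P$ with $\mu(S\setminus B(a,r))\le\xi$. Since $\mu(S)>\xi$, each of them is within angle $r$ of a member of $S$. If all of them are selected, we are done.

Otherwise, let $a$ be an unselected one. The group $S\cap B(a,r)$ lies in $A(o_a^*,\cos r)$ and has mass at least $\ell/k+\varepsilon-\xi$. By Theorem 1, the slate represents $(\ell,\cos r,S\cap B(a,r))$, and hence $(\ell,\cos r,S)$. Rescaling $\delta$ completes the proof. ∎

### B.2 Proof of Theorem 3

**The instance.** Take $k_0$ large and $\varepsilon_0$ small. Choose a rational $\varepsilon'\in[\varepsilon,\sigma]$ and set

$$J=\Big\lceil\frac1{4k\sigma}\Big\rceil\le\frac k2,\qquad\ell=\Big\lfloor\frac k{2J}\Big\rfloor,\qquad\ell_0=k+1-2J\ell\in[k],\qquad x=\frac{1/k+(J+1)\varepsilon'}{J}.$$

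Place $2J+1$ clusters of humans at orthonormal vectors. One cluster has mass $\ell_0/k+\varepsilon'$ and *nominal share* $\ell_0$. The others have nominal share $\ell$ and form $J$ pairs.

In each pair, an independent fair coin makes one cluster *heavy*, with mass $p_+=\ell/k+\varepsilon'$. The other is *light*, with mass $p_-=\ell/k-x$. The masses sum to $1$. Identities are assigned to clusters at random. In the menu model, the menu has $k$ copies of each cluster's ideal response.

The nominal shares sum to $k+1$, so every slate gives some cluster fewer of its own responses than its share. All other responses have reward $0$ for that cluster. Unless the cluster is light, this violates the guarantee in either model.

**No cluster can be identified as light.** We have $Jx\le5/(4k)+2\sigma\le1/8$ and $\ell/k\ge1/(4J)$, so $p_-\ge1/(8J)$. Also $p_+-p_-\le7\sigma$. Thus $a:=\log(p_+/p_-)\le56J\sigma$.

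For one pair, let $X$ be the number of draws from its heavy cluster minus the number from its light cluster. The likelihood factorizes over pairs, so the posterior log-odds of this pair's coin have absolute value $a|X|$. Moreover, $0\le\mathbb EX\le7\sigma n$ and $\operatorname{Var}X\le n/J$.

Suppose that $n\le c_3/(J\sigma^2\log k)$ for a small constant $c_3$. Then $a\,\mathbb EX\le1/2$, and Bernstein's inequality gives

$$\Pr[a|X|>1]\le2\exp\Big(-\frac1{8a^2n/J+8a/3}\Big)\le\frac1{2J}.$$

For the last step, note that $a^2n/J\le56^2c_3/\log k$. If $J>1$, then $\sigma<1/(4k)$ and $a\le28/k$. If $J=1$, then $a\le56\sigma$, which is small by the choice of $k_0$ and $\varepsilon_0$.

So with probability at least $1/2$, every paired cluster is heavy with posterior probability at least $1/(1+e)>1/4$. The router then fails with probability more than $1/8$ on average over the instances, and hence on one of them. Finally, $J\sigma\le2(\varepsilon+1/k)$, so $1/(J\sigma^2)\ge\Lambda/2$. ∎

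### B.3 Proof of Proposition 4

For orthonormal vectors $e_0,\dots,e_{k+2}$, let

$$u_j=\sqrt{\cos2\beta}\,e_0+\sqrt{1-\cos2\beta}\,e_j\qquad(j\in[k+2]).$$

These unit vectors are at pairwise angle $2\beta$. Place equally many humans at each $u_j$, and one human at the normalized midpoint of each pair. For a sufficiently large population, the sample misses all the midpoints with probability at least $0.99$.

In that event, every slate of sampled responses omits two of the vectors $u_j$. As the population grows, the mass of the humans at these two vectors tends to $2/(k+2)$, which exceeds $1/k+1/(6k)$ for $k\ge3$. They are all at angle $\beta$ from the unselected midpoint response, and at angle $2\beta$ from every selected response. ∎
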